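# Exact convergence rates of Bernstein polynomial hazard regression for right-censored data with low-dimensional covariate support

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hazard regression, the covariates often lie on a set whose dimension $s$ is smaller than their number $d$. We study the worst-case Hellinger risk of the Bernstein polynomial sieve maximum likelihood estimator of Osman and Ghosh (2012) in this situation. The hazard is $\beta$-Hölder, for any $\beta>0$, and bounded away from zero. The covariates are scaled into the interior of the unit cube, and the coefficients of the sieve are polynomially bounded. Censoring is conditionally independent and otherwise arbitrary. There are three findings: (i) on $C^{1+\alpha}$ surfaces, a suitable order gives the minimax rate $n^{-\beta/(2\beta+1+s)}$, with no logarithmic factor and no knowledge of the surface; (ii) over Lipschitz surfaces, or sets of box dimension $s$, the best rate among orders $m\le n^{2-\eta}$ is exactly $\{(\log n)^{d-s}/n\}^{\beta/(2\beta+1+s)}$, although the minimax rate is unchanged; and (iii) a stratified version, tuned on held-out data, attains the minimax rate in all these cases without knowledge of $\beta$ or $s$.

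*Keywords:* Bernstein polynomials; Censored data; Intrinsic dimension; Minimax rate; Sieve

## 1. Introduction

Osman and Ghosh (2012) modeled a conditional hazard as a Bernstein polynomial with nonnegative coefficients. The model allows survival curves to cross and has a concave log-likelihood. Their main theorem concerns one sample without covariates. It states the Hellinger rate $n^{-\beta/(2\beta+1)}$ for a positive hazard of smoothness $\beta\in(1,2)$, with an order tied to $n^{2/(2\beta+1)}$. They named two remaining difficulties: the choice of the order, and the large number of coefficients when there are several continuous covariates.

Polynomials with nonnegative Bernstein coefficients approximate a positive $\beta$-Hölder function with error $O(m^{-\beta/2})$ (Lorentz, 1963). Rates for related likelihood and Bayes procedures were given by Kruijer and van der Vaart (2008), Zhou et al. (2017) and Wang and Guan (2019). For the conditional hazard, Comte et al. (2011) obtained adaptive minimax rates by penalized least squares, assuming that the at-risk measure has a density bounded above and below. Wu et al. (2023) obtained Hellinger rates for neural sieves up to logarithms. For Gaussian mixtures, Wang and Li (2026) recently used polynomial approximation to remove a logarithm from the risk of the maximum likelihood estimator.

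A density assumption excludes covariates that are tied together by unknown relations. In uncensored regression, local methods adapt to such structure (Bickel and Li, 2007; Kpotufe, 2011). Neural networks, Gaussian kernel methods and Gaussian processes adapt to the box dimension of the support, up to logarithmic factors in the upper bounds (Nakada and Imaizumi, 2020; Hamm and Steinwart, 2021; Tang et al., 2024).

In this paper we show that the Bernstein estimator also adapts, and we determine the logarithmic factor exactly. The sieve has $(m+1)^{d+1}$ coefficients. On a smooth $s$-dimensional surface it behaves like a model with only $(m\log n)^{(1+s)/2}$ parameters. On a Lipschitz surface this number can be larger by the factor $(\log n)^{d-s}$, and the estimator then pays for the additional parameters. We are not aware of an earlier matching lower bound of this kind. The case $d=0$ extends the theorem of Osman and Ghosh to all $\beta>0$ and corrects its choice of order.

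Section 2 describes the estimators, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. The proofs are in Appendix A.

## 2. Conditional hazard model using Bernstein polynomials

Time is scaled so that follow-up ends at $1$. The event time $T$ and the censoring time $C\le1$ are independent given the covariate $Z\in[0,1]^d$, where $d\ge0$ is fixed. Given $Z$, the event time has a density on $[0,1]$ and may exceed $1$. Its hazard is $h_0(t,z)$, set to zero where the survival function vanishes. We observe $n$ independent copies $W_i=(X_i,\Delta_i,Z_i)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$.

Under a hazard $h$, an observation has density
$$f_h(x,\delta,z)=h(x,z)^\delta\exp\Big\{-\int_0^xh(t,z)\,dt\Big\}$$
with respect to a measure $\mu$ that depends only on the law of $(C,Z)$. The log-likelihood is $\ell_n(h)=\sum_i\log f_h(W_i)$. The loss is the squared Hellinger distance
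$$d_H^2(h,h_0)=\int\big(\sqrt{f_h}-\sqrt{f_{h_0}}\big)^2d\mu .$$

### 2.1. The sieve

Let $b_{m,k}(x)=\binom mkx^k(1-x)^{m-k}$. Fix $b>0$ and a sequence $B_n\to\infty$ with $2\le B_n\le n^b$. The sieve of order $m$ is
$$\Theta_m=\Big\{\sum_{k\in\{0,\dots,m\}^{d+1}}\gamma_k\,b_{m,k_0}(t)\prod_{j=1}^db_{m,k_j}(z_j):\ 0\le\gamma_k\le B_n\Big\}.$$
We write $\hat h_m$ for any measurable maximizer of $\ell_n$ over $\Theta_m$. Osman and Ghosh bound the coefficients of beta densities by a constant. Up to a shift of $m$ by one, this corresponds to taking $B_n$ proportional to $m$.

### 2.2. Stratification

Divide $[0,1]^{d+1}$ into $J^{d+1}$ congruent cubes. Let $\Theta_{m,J}$ consist of the functions that agree on each cube with a rescaled element of $\Theta_m$, and let $\hat h_{m,J}$ maximize $\ell_n$ over it. Thus $\Theta_{m,1}=\Theta_m$.

### 2.3. Choice of the order

Compute $\hat h_{m,J}$ from the first $n_1=\lceil n/2\rceil$ observations, for all powers of two $m\le n_1^2$ and $J\le n_1$. For two such candidates put
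$$\mathcal T(h,h')=\sum_{i>n_1}\frac{f_{h'}(W_i)-f_h(W_i)}{f_{h'}(W_i)+f_h(W_i)},\qquad 0/0=0 .$$
Let $\tilde h$ be a candidate minimizing $\max_{h'}\mathcal T(h,h')$. Let $\tilde h^{(1)}$ be defined in the same way, using only the candidates with $J=1$. Selection by robust tests follows Baraud (2011), and this particular statistic appears in Suresh (2021). It involves no penalty constant and no estimate of the censoring law.

## 3. Asymptotic properties

Throughout we write
$$L=\log n,\qquad K=\sqrt{mL}.$$
Consistency in mean needs no further assumption on the distribution.

**Theorem 1** (Consistency). *If $m\to\infty$ and $K^{1+d}=o(n)$, then $E\,d_H^2(\hat h_m,h_0)\to0$ for every distribution described in Section 2.*

For rates we impose the following condition, with $\beta>0$ and $R\ge2$.

(H) On $[0,1]^{d+1}$ we have $h_0\ge1/R$. The derivatives of $h_0$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $R$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$.

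We also assume that $Z$ lies almost surely in an unknown compact set $\mathcal Z\subset[1/4,3/4]^d$. Bounded covariates can be rescaled to achieve this. The set satisfies one of three conditions.

(Z1) *Smooth surfaces.* Here $s\in\{0,\dots,d\}$ and $\alpha\in(0,1]$. The set $\mathcal Z$ is covered by at most $A$ images $\Phi([0,1]^s)$ of maps with $C^{1+\alpha}$ norm at most $A$. For $s=0$, this means that it has at most $A$ points.

(Z2) *Lipschitz surfaces.* Here $s\in\{1,\dots,d\}$, and the same holds with $A$-Lipschitz maps.

(Z3) *Box dimension.* Here $s\in(0,d]$. For every $r\in(0,1]$, the set is covered by at most $Ar^{-s}$ balls of radius $r$.

We take $A$ at least as large as a constant $A_0(d,s)$, which is needed only for the lower bounds. Put
$$\chi=0\ \text{ under (Z1)},\qquad \chi=d-s\ \text{ under (Z2) or (Z3)}.$$
Fix one of the three conditions, and let $\mathcal R_n(\hat h)$ be the supremum of $E\,d_H^2(\hat h,h_0)$ over all distributions satisfying it and (H). The law of $Z$ on $\mathcal Z$ and the conditional law of $C$ are unrestricted.

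The constants in $\lesssim$ and $\asymp$, and the generic positive constants $c$ and $\kappa$, depend only on $d,s,\alpha,\beta,A,R,b$ and the number $\eta$ below. Bounds are asserted for all sufficiently large $n$.

**Theorem 2** (Rate of Convergence). *Assume (H) and one of (Z1)–(Z3), and fix $0<\eta<\min(1,\beta)/(2\beta+1+s)$.*

*(a) Uniformly in $n^\eta\le m\le n^{2-\eta}$,*
$$K^{-2\beta}+\min\Big\{\frac{K^{1+s}L^\chi}{n},\,n^{-\eta/3}\Big\}\ \lesssim\ \mathcal R_n(\hat h_m)\ \lesssim\ K^{-2\beta}+\frac{K^{1+s}L^\chi}{n}.\tag{1}$$

*(b) For each such $m$, there is an admissible covariate law under which, with $h_0\equiv1$ and $C\equiv1$, the loss exceeds $c$ times the minimum in (1) with probability at least $c$.*

*(c) The best order gives*
$$\min_{1\le m\le n^{2-\eta}}\mathcal R_n(\hat h_m)\asymp\Big(\frac{L^\chi}{n}\Big)^{2\beta/(2\beta+1+s)},\tag{2}$$
*and this rate is attained when $m\asymp L^{-1}(n/L^\chi)^{2/(2\beta+1+s)}$.*

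**Theorem 3** (Minimax Rate and Adaptation). *Assume (H) and one of (Z1)–(Z3). With the infimum taken over all estimators,*
$$\inf_{\hat h}\mathcal R_n(\hat h)\asymp\mathcal R_n(\tilde h)\asymp n^{-2\beta/(2\beta+1+s)}.$$
*Moreover, $\mathcal R_n(\tilde h^{(1)})$ is bounded by a constant times the right side of (2).*

Thus the unstratified estimator is minimax on smooth surfaces. Over the rougher classes with $s<d$, no deterministic order $m\le n^{2-\eta}$ makes it minimax.

## 4. Examples

### 4.1. No covariates

Take $d=s=0$. The order $m\asymp n^{2/(2\beta+1)}/\log n$ gives the Hellinger rate $n^{-\beta/(2\beta+1)}$ for every $\beta>0$.

The division by $\log n$ matters. Osman and Ghosh state their theorem for $m=o(n^{2/(2\beta+1)})$. If $m\asymp n^{2/(2\beta+1)}/\log\log n$ and the hazard is constant, Theorem 2(b) shows that the Hellinger distance exceeds their rate by a multiple of $(\log n/\log\log n)^{1/4}$, with probability bounded away from zero. In this comparison we read their endpoint $\tau$ as the end of follow-up. Their conditions (I) and (II), which make the hazard nonintegrable and continuous on $[0,\tau]$, cannot both hold.

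### 4.2. Categorical and continuous covariates

Suppose that there are $s$ continuous covariates and several categorical ones with finitely many levels. Then (Z1) holds. Under (H), the pooled estimator $\tilde h^{(1)}$ attains the Hellinger rate $n^{-\beta/(2\beta+1+s)}$, however rare some of the levels are.

### 4.3. Covariates on a curve

Suppose that ten covariates are unknown functions of one latent variable, and let $\beta=2$. The squared-risk rate for the full dimension is $n^{-4/15}$. If the functions are $C^{1+\alpha}$, the best order gives $n^{-2/3}$. If they are only Lipschitz, it gives $(\log n)^6n^{-2/3}$ in the worst case. The stratified estimator $\tilde h$ gives $n^{-2/3}$ in both cases.

## 5. Conclusions and discussions

The statistical size of the Bernstein sieve depends on the geometry of the covariates and can be far below its number of coefficients. This may help to explain why BIC, which counts coefficients, always chose the smallest order in the experiments of Osman and Ghosh.

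The results have limitations. The constants depend on $d$, the smoothness is the same in all directions, and the end of follow-up is fixed. The bound on the coefficients is used in the proofs. The least favorable covariate laws depend on $n$, so (2) is a worst-case statement and does not describe every rough set. We have not determined the logarithmic factor for regularities between Lipschitz and $C^{1+\alpha}$, and we report no simulations.

## Appendix A

For a function $g(t,z)$, write
$$N_ig=\Delta_ig(X_i,Z_i),\qquad Y_ig=\int_0^{X_i}g(t,Z_i)\,dt,\qquad M_ig=N_ig-Y_i(gh_0).$$
Omitting the index means summing over $i$. Define $\nu$ by $\int g\,d\nu=EY_1g$. For bounded $g$ we have the standard identities
$$EM_ig=0,\qquad E(M_ig)^2=\int g^2h_0\,d\nu,\qquad E\exp\big[N_ig-Y_i\{(e^g-1)h_0\}\big]=1.\tag{3}$$
The last one says that $f_{e^gh_0}$ is a density. In particular $\int h_0\,d\nu\le1$, and $\nu$ has mass at most one.

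Let $\Psi(x)=x^2$ for $|x|\le1$ and $\Psi(x)=2|x|-1$ otherwise. This function is convex and even, and
$$\Psi(ax)\le a^2\Psi(x)\ \ (a\ge1),\qquad \Psi(x+y)\le2\Psi(x)+2\Psi(y).$$
For $x\ge-1$, we also have $(\sqrt{1+x}-1)^2\le\Psi(x)\lesssim(\sqrt{1+x}-1)^2$.

### A.1. A risk bound for arbitrary designs

Part (a) of the first lemma is a version of the Hellinger process inequalities (Jacod and Shiryaev, 2003, Chap. V).

**Lemma 1.** *Let $h\ge0$ be bounded, and put $\rho=(\sqrt h-\sqrt{h_0})^2$.*

*(a) $d_H^2(h,h_0)\lesssim E\min(1,Y_1\rho)$, with an absolute constant.*

*(b) If $h_0\le R$ and $C\equiv1$, then $d_H^2(h,h_0)\gtrsim E\min\{1,\int_0^1\rho(t,Z)\,dt\}$.*

*(c) If $0\le g\le1$, then $EY_1(gh_0)\le2E\min\{1,Y_1(gh_0)\}$.*

**Proof.** (a) Let $\sigma(z)$ be the first time at which $\int_0^t\rho$ reaches $1$, with $\sigma=1$ if there is none. Let $h'$ equal $h$ up to $\sigma$ and $h_0$ afterwards. Put $\Lambda=\min(1,Y_1\rho)$, $a=E\Lambda$ and $\delta=d_H(h',h_0)$.

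The function $\sqrt{f_{h'}f_{h_0}}\,e^{\Lambda/2}$ is the density corresponding to the hazard $\sqrt{h'h_0}$. Hence
$$\delta^2/2=\int\sqrt{f_{h'}f_{h_0}}\,(e^{\Lambda/2}-1)\,d\mu\le\int\sqrt{f_{h'}f_{h_0}}\,\Lambda\,d\mu\le a+\delta\sqrt a,$$
so $\delta^2\le8a$. Since $f_h=f_{h'}$ on $\{X\le\sigma\}$,
$$d_H^2(h,h')\le2P_{h'}(X>\sigma)\le4P_{h_0}(X>\sigma)+4\delta^2\le36a.$$
The triangle inequality proves (a).

(b) Fix $z$. Let $\delta$ be the conditional Hellinger distance, and let $H,H_0$ be the cumulative hazards. Comparing survival probabilities gives $|e^{-H(t)/2}-e^{-H_0(t)/2}|\le\delta$. Therefore the $L^2[0,1]$ norm of $(\sqrt h-\sqrt{h_0})e^{-H/2}$ is at most $(1+\sqrt R)\delta$. If $\delta\le e^{-R/2}/2$, then $e^{-H/2}\ge e^{-R/2}/2$, which gives the bound. Otherwise the bound is immediate. Now integrate over $z$.

(c) Define $\sigma$ as in (a), with $gh_0$ in place of $\rho$. Then
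$$E\{Y_1(gh_0)-1\}_+\le EY_1\{h_0I(t>\sigma)\}=EN_1I(t>\sigma)\le P\{Y_1(gh_0)\ge1\}.\qquad\square$$

We use the following dilation inequality (Lovász and Simonovits, 1993; Guédon, 1999; see also Fradelizi, 2009). If $\pi$ is a log-concave probability measure and $\mathcal C$ is a symmetric convex set, then
$$\pi\{(t\mathcal C)^c\}\le\pi(\mathcal C^c)^{(t+1)/2}\qquad(t\ge1).\tag{4}$$

Call a function on a $D$-dimensional space $U$ *admissible* if it is finite, convex, even and zero at the origin. If $F$ is admissible and $e^{-F}$ is integrable, let $\pi_F$ be the probability measure with density proportional to $e^{-F}$.

**Lemma 2.** *(a) $\int F\,d\pi_F\le D$.*

*(b) Let $0<\epsilon\le1$, and let $\pi'$ be the law of $(1+\epsilon)v$ for $v\sim\pi_F$. For every $u\in U$ and every Borel $G$ of at most linear growth,*
$$\int G(u+v)\,\pi_F(dv)\le\log\int e^G\,d\pi'+\epsilon D+\epsilon F(u/\epsilon).$$

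*(c) Let $F=F_0+\sum_iQ_i$ be a finite sum, where $F_0$ is a norm and the $Q_i$ are admissible with $Q_i(3v)\le9Q_i(v)$. Then $\sum_i\int\min(1,Q_i)\,d\pi_{F-Q_i}\lesssim D$, with an absolute constant.*

**Proof.** (a) For $0<t<1$ we have $F(tv)\le tF(v)$, so $\int e^{(1-t)F}d\pi_F\le t^{-D}$. Apply Jensen's inequality and let $t\to1$.

(b) The Kullback–Leibler divergence of the law of $u+v$ from $\pi'$ is
$$D\log(1+\epsilon)+\int\Big\{F\Big(\frac{u+v}{1+\epsilon}\Big)-F(v)\Big\}\pi_F(dv).$$
By convexity this is at most $\epsilon D+\epsilon F(u/\epsilon)$. Apply the Donsker–Varadhan inequality.

(c) Put $\pi=\pi_{F-Q_i}$, $a_i=\int Q_i\,d\pi_F$, $w=\int e^{-Q_i}d\pi\le1$ and $\mathcal C=\{Q_i\le1\}$. Suppose that $a_i\le1/2$. Markov's inequality gives $\pi(\mathcal C)\ge w\pi_F(\mathcal C)\ge w/2$. By (4) with $t=3$,
$$\pi(\mathcal C)\pi(\mathcal C^c)\le\pi(3\mathcal C\setminus\mathcal C)\le e^9\int Q_ie^{-Q_i}d\pi=e^9wa_i .$$
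Thus $\pi(\mathcal C^c)\le2e^9a_i$. Also $\int_{\mathcal C}Q_i\,d\pi\le ea_i$. Hence $\int\min(1,Q_i)\,d\pi\lesssim a_i$, and this is trivial when $a_i>1/2$. Finally, $\sum_i a_i\le D$ by (a). $\square$

For a sieve $\Theta$, let $D(\Theta,\mathcal Z)$ be the least dimension of a linear space of bounded Borel functions that approximates every element of $\Theta$ within $n^{-2}$, uniformly on $[0,1]\times\mathcal Z$.

**Proposition 1.** *Let $n\ge2$, let $Z\in\mathcal Z\subset[0,1]^d$ almost surely, and put $\Theta=\Theta_{m,J}$ and $D=D(\Theta,\mathcal Z)$. With an absolute constant,*
$$E\,d_H^2(\hat h_{m,J},h_0)\lesssim\inf_{h\in\Theta}\int(\sqrt h-\sqrt{h_0})^2d\nu+\frac Dn .$$

The first step below adapts the link between convex likelihood maximization and robust tests, which Baraud and Birgé (2018) credit to W. Su. Averaging over perturbations is the PAC-Bayesian device used, for example, by Audibert and Catoni (2011). Mourtada et al. (2022) used a leave-one-out argument to remove a logarithm in distribution-free regression.

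**Proof.** Write $\hat h=\hat h_{m,J}$ and fix $h_1\in\Theta$. Put
$$\bar h=(1-1/n)h_1+1/n\in\Theta,\qquad \rho=(\sqrt{\bar h}-\sqrt{h_0})^2,\qquad \mathcal B=D+n\int\rho\,d\nu.$$
By convexity, $n\int\rho\,d\nu\le n\int(\sqrt{h_1}-\sqrt{h_0})^2d\nu+2$. It therefore suffices to show that $nE\,d_H^2(\hat h,h_0)\lesssim\mathcal B$.

Let $\hat u=\hat h/\bar h-1$. Divide the approximating space by $\bar h$ to obtain a space $U$. It contains some $u$ with $|\hat u-u|\le2/(n^2\bar h)\le2/n$. Put $Q_i(v)=Y_i\{\bar h\Psi(v)\}$ and $Q=\sum_iQ_i$. Then $Q_i(\hat u-u)\le4/n^2$, and so $Q(u)\le2Q(\hat u)+8$.

*Step 1: a basic inequality.* Let $\psi(x)=x/(2+x)$ for $x\ge-1$. Extend it to a bounded $C^2$ function on the line with two bounded derivatives.

The log-likelihood is concave on the segment from $\bar h$ to $\hat h$, and is largest at $\hat h$. Its derivative at the midpoint is thus nonnegative, which reads $N\psi(\hat u)\ge Y(\bar h\hat u/2)$. For $x\ge-1$ we have $x/2-\psi(x)\ge\Psi(x)/12$ and $\psi(x)^2\le\min\{1,\Psi(x)\}$. Hence
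$$|\psi(\hat u)|\,|h_0-\bar h|\le|\psi(\hat u)|\big(\rho+2\sqrt{\bar h\rho}\big)\le\bar h\Psi(\hat u)/24+25\rho .$$
It follows that
$$Q(\hat u)\le24M\psi(\hat u)+600\,Y\rho.\tag{5}$$

*Step 2: a reference measure.* Split the sample into halves $I_1,I_2$ whose sizes differ by at most one. For $0<\lambda\le1$, put
$$F(v)=\frac{\|v\|_\infty}{nB_n+2}+\lambda^2\sum_{i\in I_1}Q_i(v),\qquad \pi=\pi_F .$$
Then $F(u)\le1+\lambda^2Q(u)$. Write $Q_i^*=\min(1,Q_i)$. For each $i\in I_2$, apply Lemma 2(c) to the exchangeable observations indexed by $I_1\cup\{i\}$. This gives
$$E\sum_{i\in I_2}\int Q_i^*\,d\pi\lesssim D/\lambda^2.\tag{6}$$
Let $\omega(v)=\min(1,v^2)$ and
$$\Xi_0=\sum_{i\in I_2}\int\big[N_i\omega(v)+Y_i\{h_0\omega(v)\}\big]\pi(dv).$$
Since $h_0\omega(v)\le2\bar h\Psi(v)+2\rho$, Lemma 1(c) and (6) give $E\Xi_0\lesssim\mathcal B/\lambda^2$.

*Step 3: the empirical loss.* Apply Lemma 2(b), with $\epsilon=1$, to
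$$G(v)=\sum_{i\in I_2}\Big(\lambda M_i\psi(v)-Y_i\big[h_0\{e^{\lambda\psi(v)}-1-\lambda\psi(v)\}\big]\Big).$$
The measure $\pi'$ depends only on the first half. By (3), the variable $\zeta=\log^+\int e^Gd\pi'$ has $E\zeta\le1$. We use the bounds
$$|\psi(u+v)+\psi(u-v)-2\psi(u)|\lesssim\omega(v),$$
$$e^{\lambda\psi(u+v)}-1-\lambda\psi(u+v)\lesssim\lambda^2\{\omega(u)+\omega(v)\}.$$
Since $\pi$ is symmetric, they yield
$$\sum_{i\in I_2}M_i\psi(u)\le\lambda^{-1}\{\zeta+D+F(u)\}+\kappa\{\lambda Q(u)+Y\rho+\Xi_0\}.$$
Add the same inequality with the halves exchanged. Replacing $u$ by $\hat u$ in $M\psi(u)$ costs at most $\kappa n^{-1}(n+Yh_0)$, which has bounded expectation. Thus
$$M\psi(\hat u)\le\kappa\lambda Q(\hat u)+\Xi,\qquad E\Xi\lesssim\mathcal B/\lambda^2 .$$
Fix $\lambda$ as a sufficiently small absolute constant. Then (5) gives $EQ(\hat u)\lesssim\mathcal B$.

*Step 4: the population loss.* For nonrandom $v$, let $\bar Q(v)=EQ_1^*(v)$. Then $Ee^{-Q_i^*(v)}\le e^{-\bar Q(v)/2}$. Apply Lemma 2(b), with $\epsilon=1$, to $\sum_{i\in I_2}(\bar Q/2-Q_i^*)$. For some $\zeta'\ge0$ with $E\zeta'\le1$, we obtain
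$$\frac{|I_2|}2\int\bar Q(u+v)\,\pi(dv)\le\sum_{i\in I_2}\int Q_i^*(u+v)\,\pi(dv)+\zeta'+D+F(u).$$
Now $\bar Q(u)\le2\bar Q(u+v)+2\bar Q(v)$ and $Q_i^*(u+v)\le2Q_i(u)+2Q_i^*(v)$. Together with (6) and Step 3, these give $nE\bar Q(\hat u)\lesssim\mathcal B$.

Finally, $(\sqrt{\hat h}-\sqrt{h_0})^2\le2\bar h\Psi(\hat u)+2\rho$. Lemma 1(a) gives $d_H^2(\hat h,h_0)\lesssim\bar Q(\hat u)+\int\rho\,d\nu$. $\square$

### A.2. The size of the sieve

Below, $\|\cdot\|$ is the supremum norm on the unit cube, and degree means degree in each variable. A bound similar to (b) below, for Chebyshev polynomials and with an additional factor $m+1$, is due to Vinayak et al. (2019).

**Lemma 3.** *(a) If $p$ is a univariate polynomial of degree at most $k$, if $0<x<1$ and if $y$ is complex, then*
$$|p(y)|\le\|p\|\exp\big\{2k|y-x|/\sqrt{x(1-x)}\big\}.$$

*(b) If $p$ has degree at most $k\le m$ on $[0,1]^{d+1}$, its Bernstein coefficients of order $m$ satisfy*
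$$|\gamma_i(p)-p(i/m)|\le\kappa\,\frac{k}{\sqrt m}\,e^{\kappa k^2/m}\|p\|.$$

*(c) If $m\le n^2$, every element of $\Theta_m$ is within $n^{-2}/2$ of a polynomial of degree at most $k_*=\lceil\kappa K\rceil$.*

**Proof.** (a) Write $x=(1+\cos\theta)/2$ with $0<\theta<\pi$, and $y=\{1+\cos(a+\mathrm iw)\}/2$ with $a,w$ real. Bernstein's ellipse inequality gives $|p(y)|\le e^{k|w|}\|p\|$. Also
$$|y-x|=\Big|\sin\frac{a+\theta+\mathrm iw}2\Big|\,\Big|\sin\frac{a-\theta+\mathrm iw}2\Big|.$$
Both factors are at least $|w|/2$, and one is at least $(\sin\theta)/2=\sqrt{x(1-x)}$. This proves (a).

(b) First take one variable, with $x=i/m$ and $\varphi^2=x(1-x)$. The endpoint coefficients equal the endpoint values, so assume $0<i<m$. By the binomial theorem, the $i$th Bernstein coefficient of $(t-x)^j$ is $e_j/\binom mj$, where
$$\sum_je_jw^j=\{1+(1-x)w\}^i(1-xw)^{m-i}.$$
The inequality $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$ bounds this product by $\exp(m\varphi^2|w|^2/2)$. Cauchy's estimate, applied here and to (a), gives
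$$|e_j|\le(em\varphi^2/j)^{j/2},\qquad |p^{(j)}(x)|/j!\le\{2ek/(j\varphi)\}^j\|p\|.$$
Put $a=2e^{3/2}k/\sqrt m$. Using $\binom mj\ge(m/j)^j$ and the Cauchy–Schwarz inequality,
$$|\gamma_i(p)-p(x)|\le\|p\|\sum_{j\ge1}a^jj^{-j/2}\le\sqrt2\,ae^{a^2}\|p\|.$$
In $d+1$ variables, apply this successively in each variable. The factor becomes $(1+\sqrt2ae^{a^2})^{d+1}-1$, which has the stated form.

(c) Substitute $x=\sin^2(\theta/2)$ in each variable. If $\operatorname{Im}\theta=w$, then $|x|+|1-x|=\cosh w\le e^{w^2/2}$. Shifting contours bounds the Fourier coefficient of index $j$ by $B_ne^{-|j|^2/(2m)}$. There are at most $(2m+1)^{d+1}$ nonzero coefficients. Discard those with $|j|_\infty>k_*$. What remains is even in each angle, and so is an algebraic polynomial. $\square$

**Lemma 4.** *Under any of (Z1)–(Z3), if $n^\eta\le m\le n^2$, then $D(\Theta_m,\mathcal Z)\lesssim K^{1+s}L^\chi$.*

**Proof.** By Lemma 3(c), it suffices to approximate within $n^{-2}/2$ the polynomials $p$ of degree at most $k_*$ with $\|p\|\le B_n+1$.

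Put $r=L/K\le n^{-\eta/3}$. Partition $\mathcal Z$ into $O(r^{-s})$ Borel pieces of diameter $O(r)$. In each piece, take orthonormal coordinates $w$ centered at one of its points, so that $|w_l|\le\kappa r$ on the piece.

The center lies in $[1/4,3/4]^d$, and $k_*r\lesssim L$. Lemma 3(a), applied in each original covariate, therefore gives $|p|\le n^{\kappa_1}$ for $t\in[0,1]$ and all complex $w$ with $|w_l|\le2\kappa r$. Expand $p$ in powers of $w$. The coefficient of $w^j$ is a polynomial in $t$ of degree at most $k_*$. By Cauchy's estimate, the corresponding term is at most
$$n^{\kappa_1}\prod_l\{|w_l|/(2\kappa r)\}^{j_l}.\tag{7}$$
The terms with $|j|_\infty>\kappa_2L$ thus total less than $n^{-2}/4$ on the piece, for a large constant $\kappa_2$. The remaining terms, over all pieces, span a space of dimension $O(Kr^{-s}L^d)=O(K^{1+s}L^{d-s})$.

Under (Z1), choose each piece inside the image of a parameter cube of side at most $r$. Let the first $s$ axes span a space containing the range of the derivative of $\Phi$ at a preimage of the center. Then $|w_l|\lesssim r^{1+\alpha}$ for $l>s$. Since $r^\alpha\le n^{-\alpha\eta/3}$, (7) allows us to discard also the terms with $j_l>j_0$ for some $l>s$, where $j_0$ is a constant. The dimension is then $O(Kr^{-s}L^s)=O(K^{1+s})$. $\square$

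The matching lower bound needs designs on which the sieve can interpolate this many values.

**Lemma 5.** *Fix a small $\epsilon_0>0$, and let $n^\eta\le m\le n^2$. For each of (Z1)–(Z3), there is a finite set $\mathcal Z_*$ satisfying that condition with $|\mathcal Z_*|\asymp K^sL^\chi$, where the constants may depend on $\epsilon_0$. There are also polynomials $p_z$, $z\in\mathcal Z_*$, of degree at most $\epsilon_0K$, such that*
$$p_z(z')=I(z=z')\quad(z'\in\mathcal Z_*),\qquad \Big\|\sum_z|p_z|\Big\|\le n^{\kappa\epsilon_0},$$
*with $\kappa$ independent of $\epsilon_0$.*

**Proof.** For $\lambda\le1/2$, define $\sigma$ by $\lambda^\sigma=1/2$ and put
$$\mathcal E(\lambda,j)=\Big\{\sum_{i=1}^j\omega_i\lambda^i:\ \omega_i\in\{0,1\}\Big\}\subset[0,1].$$
Distinct partial sums of length $i$ are $\lambda^i$-separated, and the remaining terms sum to at most $\lambda^i$. Hence this set has covering numbers $O(r^{-\sigma})$. Moreover, an interval of radius $r\ge\lambda^j$ contains $O(2^jr^\sigma)$ of its points.

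Choose $q=2^j\in(\epsilon_0L/2,\epsilon_0L]$ and write $\mathcal E=\mathcal E(\lambda,j)$. The $l$th nearest neighbor of a point is at distance at least $c(l/q)^{1/\sigma}$. Since $q!\ge(q/e)^q$,
$$\prod_{e'\ne e}|e-e'|\ge \exp(-\kappa q)\qquad(e\in\mathcal E).\tag{8}$$

*Nodes in one variable.* Let $k_0=\lfloor K/L\rfloor$, and let $P$ be the polynomial $P(y)=2\cos\{k_0\arccos(2y-1)\}$. For $e\in\mathcal E$ and $l\in I_0=\mathbb Z\cap[k_0/6,k_0/4]$, put
$$x_l(e)=\frac12\Big\{1+\cos\frac{2\pi l+\arccos(e/2)}{k_0}\Big\}\in[1/4,3/4].$$
These points are distinct. At $x=x_l(e)$ we have $P(x)=e$ and $|P'(x)|\ge k_0$. Also
$$|x_l(e)-x_{l'}(e')|\lesssim\frac{|l-l'|+|e-e'|}{k_0},\qquad |x_l(e)-x_{l'}(e)|\gtrsim\frac{|l-l'|}{k_0}.\tag{9}$$
The polynomial
$$p_x(y)=\frac{P(y)-e}{P'(x)(y-x)}\prod_{e'\ne e}\frac{P(y)-e'}{e-e'}$$
has degree less than $k_0q\le\epsilon_0K$. It equals one at $x$ and zero at the other nodes.

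Since $|P|\le2$, and $|P'|\lesssim k_0$ on $[1/8,7/8]$, the first factor is $O(\min\{1,(k_0|y-x|)^{-1}\})$. By (8) and (9), $\sum_x|p_x|\lesssim q\exp(\kappa q)\log k_0$ on $[0,1]$.

For $I\subset I_0$, write $\mathcal X(I)=\{x_l(e):l\in I,\ e\in\mathcal E\}$. We take $\mathcal Z_*$ to be a product of such sets and singletons, and let $p_z$ be the product of the corresponding polynomials, using the constant $1$ for a singleton. It remains to choose the factors.

*Condition (Z1).* Take $\lambda=1/2$ and $\mathcal Z_*=\mathcal X(I_0)^s\times\{1/2\}^{d-s}$. This set lies in an affine surface and has order $K^s$ points.

*Condition (Z2).* Take $\lambda=3^{-d}$. Use $\mathcal X(I_0)$ in the first $s$ coordinates and $\mathcal X(\{l_0\})$, for a fixed $l_0\in I_0$, in the others. There are order $k_0^sq^d\asymp K^sL^{d-s}$ points.

For $e=(e_1,\dots,e_d)\in\mathcal E^d$, let $\omega_{i,a}$ be the digits of $e_a$, and put
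$$w(e)=\sum_{i,a}\omega_{i,a}3^{-d(i-1)-a}\in[0,1/2].$$
Looking at the first differing digit gives $|e-e'|_\infty\le4|w(e)-w(e')|$. Put $l_a=l_0$ for $a>s$. By (9), the map
$$\big(l_1+w(e),l_2,\dots,l_s\big)/k_0\ \longmapsto\ \big(x_{l_a}(e_a)\big)_{a\le d}$$
has Lipschitz constant bounded in terms of $d$. McShane's theorem extends it, coordinate by coordinate, to $[0,1]^s$.

*Condition (Z3).* Take $\lambda=2^{-d/s}$, so that $\sigma=s/d$. Let $i$ be largest with $k_0\lambda^i\ge13$, and put
$$I=\{\lceil k_0/6\rceil+\lfloor k_0e/13\rfloor:\ e\in\mathcal E(\lambda,i)\}\subset I_0 .$$
Then $|I|\asymp k_0^\sigma$. By (9), $\mathcal X(I)$ has covering number $O(r^{-\sigma})$ for $r\ge1/k_0$. For smaller $r$, its covering number is $O\{|I|(k_0r)^{-\sigma}\}=O(r^{-\sigma})$. Thus $\mathcal Z_*=\mathcal X(I)^d$ satisfies (Z3) and has order $k_0^sq^d$ points. $\square$

### A.3. Proofs of the theorems

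**Proof of Theorem 1 (Consistency).** Lemma 3(c) gives $D(\Theta_m,[0,1]^d)\lesssim K^{1+d}=o(n)$. The function $h_0$ lies in $L^1(\nu)$, so nonnegative continuous functions approximate it in that norm. Their Bernstein polynomials converge uniformly and eventually belong to $\Theta_m$. Since $(\sqrt h-\sqrt{h_0})^2\le|h-h_0|$, Proposition 1 applies. $\square$

**Proof of Theorem 2 (Rate of Convergence).**

*Step 1: the upper bound.* By Jackson's theorem (Timan, 1963, Chap. V), there are polynomials $p_k$ of degree at most $k$ with $\|h_0-p_k\|\lesssim k^{-\beta}$. Take $k_1=\lceil m^{1/4}\rceil$ and $k_2=\lfloor cK\rfloor$.

By Lemma 3(b), the Bernstein coefficients of $p_{k_1}$ are $h_0(i/m)+o(1)$. Those of $p_{k_2}-p_{k_1}$ are $O(m^{-\beta/4}\sqrt L\,n^{\kappa c^2})$, which is $o(1)$ for small $c$. Hence $p_{k_2}\in\Theta_m$. Since $h_0\ge1/R$, we have $(\sqrt{p_{k_2}}-\sqrt{h_0})^2\lesssim K^{-2\beta}$. Proposition 1 and Lemma 4 give the upper bound in (1).

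*Step 2: the bias.* Let $m\le n^2$, and suppose that $K^{-2\beta}\ge1/n$. Otherwise the second term on the left of (1) dominates. Take $Z$ constant, $C\equiv1$ and
$$h_0(t)=1+cK^{-\beta}\sin(4\pi k_*t).$$
Condition (H) holds for small $c$.

If $p$ has degree at most $k_*$, then $p-1$ has no sign change on at least $k_*$ of the $2k_*$ periods of the sine. On a third of each such period, $|p-h_0|\ge cK^{-\beta}/2$. By Lemma 3(c), every $h\in\Theta_m$ therefore satisfies $|\sqrt h-\sqrt{h_0}|\gtrsim K^{-\beta}$ on a set of times of measure at least $1/6$. Lemma 1(b) gives $d_H^2(h,h_0)\gtrsim K^{-2\beta}$.

*Step 3: the maximized likelihood is large.* Take $h_0\equiv1$ and $C\equiv1$. Let $Z$ be uniform on a subset $\mathcal Z\subset\mathcal Z_*$ of size
$$S=\min\{|\mathcal Z_*|,\lfloor n^{1-\eta/3}/K\rfloor\}\ge1 .$$
The constant $\epsilon_0$ of Lemma 5 will be fixed below. With $k=\lfloor\epsilon_0K/2\rfloor$, the ratio $Sk/n$ has the order of the minimum in (1).

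Let $\phi_1,\dots,\phi_k$ be the fundamental Hermite–Fejér polynomials at the Chebyshev nodes $t_j$ of $[0,1]$. They have degree $2k-1$ and satisfy $\phi_j\ge0$, $\sum_j\phi_j=1$ and $\phi_j(t_j)=1$. At least $k/4$ nodes lie in $[1/4,3/4]$. For these nodes, Bernstein's derivative inequality gives $\int\phi_j^2\gtrsim1/k$.

For $z\in\mathcal Z$, put $\xi_{jz}=M(\phi_jp_z)$. This is a sum of $n$ independent centered variables bounded by one. By (3), $\sum_{j,z}E\xi_{jz}^2\le n$. For the central nodes, $E\xi_{jz}^2\gtrsim n/(Sk)\to\infty$. For these, $E\xi_{jz}^4\le4(E\xi_{jz}^2)^2$, and hence $E|\xi_{jz}|\gtrsim\sqrt{n/(Sk)}$.

Thus $\Sigma=\sum_{j,z}|\xi_{jz}|$ has $E\Sigma\gtrsim\sqrt{nSk}$ and $E\Sigma^2\le nSk$. The Paley–Zygmund inequality gives a constant $c_1>0$ with
$$P(\Sigma\ge c_1\sqrt{nSk})\ge c_1 .$$
Put $a=(c_1/2)\sqrt{Sk/n}\le n^{-\eta/6}$ and
$$u^*(t,y)=a\sum_{j,z}\operatorname{sign}(\xi_{jz})\,\phi_j(t)\,p_z(y).$$
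By Lemmas 5 and 3(b), the Bernstein coefficients of $u^*$ are $O(an^{\kappa\epsilon_0})$. Fix $\epsilon_0$ so that they tend to zero. Then $1+u^*\in\Theta_m$.

On $[0,1]\times\mathcal Z$ we have $|u^*|\le a$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain, with probability at least $c_1$,
$$\ell_n(\hat h_m)-\ell_n(1)\ge Mu^*-na^2=a\Sigma-na^2\ge c_1^2Sk/4.\tag{10}$$

*Step 4: a large likelihood forces a large loss.* Let $\Omega$ be the event that, at every $z\in\mathcal Z$, there are at most $2n/S$ subjects, of whom at least $n/(4S)$ survive to time $1$. Since $n/S\ge n^{\eta/3}$, Chernoff's bound gives $P(\Omega)\to1$. Define
$$\Gamma(v)=\frac nS\sum_{z\in\mathcal Z}\int_0^1\Psi\{v(t,z)\}\,dt,\qquad \hat H_z=\int_0^1\hat h_m(t,z)\,dt .$$
Let $h^\circ(\cdot,z)=\hat h_m(\cdot,z)/\hat H_z$ if $\hat H_z>2$, and $h^\circ(\cdot,z)=\hat h_m(\cdot,z)$ otherwise.

On $\Omega$, a point with $\hat H_z>2$ contributes to $\ell_n(\hat h_m)-\ell_n(h^\circ)$ at most
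$$(n/S)\{2\log\hat H_z-(\hat H_z-1)/4\}\lesssim n/S .$$
At such a point, $\int\Psi(\hat h_m-1)\,dt\ge1$ by Jensen's inequality. At every point, $\int\Psi(h^\circ-1)\,dt\le6$. Hence Lemma 1(b) gives, on $\Omega$,
$$\{\ell_n(\hat h_m)-\ell_n(h^\circ)\}_++\Gamma(h^\circ-1)\lesssim n\,d_H^2(\hat h_m,1).\tag{11}$$

Let $U$ be the space of functions on $[0,1]\times\mathcal Z$ that are polynomials of degree at most $k_*$ in $t$. Its dimension is $D\lesssim Sk$. By Lemma 3(c), it contains some $u$ within $n^{-2}$ of $h^\circ-1$.

Put $\phi(x)=\log(1+x)$ for $x\ge0$ and $\phi(x)=x$ for $x<0$. This function is $1$-Lipschitz, and $\log(1+x)\le\phi(x)\le x$ for $x\ge-1$. Therefore
$$\ell_n(h^\circ)-\ell_n(1)\le M\phi(u)+2/n.$$
We also have
$$e^{\phi(x)}-1-\phi(x)\le\Psi(x),\qquad |\phi(x+y)+\phi(x-y)-2\phi(x)|\le2\Psi(y).$$
Apply Lemma 2(b) with $F=\Gamma/\epsilon$ and $G(v)=M\phi(v)-Y\{e^{\phi(v)}-1-\phi(v)\}$. On $\Omega$ we have $Y\Psi(u)\le2\Gamma(u)$, and so
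$$M\phi(u)\le(4+\epsilon^{-2})\Gamma(u)+\Xi,$$
where
$$\Xi=\log^+\!\int e^Gd\pi'+\epsilon D+3\int(N+Y)\Psi(v)\,\pi_F(dv)\ge0.$$
By (3) and Lemma 2(a), $E\Xi\le1+7\epsilon D$. Combining these bounds with (11) gives, on $\Omega$,
$$\ell_n(\hat h_m)-\ell_n(1)\le\kappa\epsilon^{-2}\{n\,d_H^2(\hat h_m,1)+1\}+\Xi.\tag{12}$$

Choose the constant $\epsilon$ so small that Markov's inequality gives $P(\Xi>c_1^2Sk/8)\le c_1/3$ for large $n$. Then (10) and (12) imply $d_H^2(\hat h_m,1)\gtrsim Sk/n$ with probability at least $c_1/2$. This proves (b) and completes (a).

*Step 5: the best order.* Balancing $K^{-2\beta}$ against $K^{1+s}L^\chi/n$ gives the order and the rate in (c). By the restriction on $\eta$, this order lies in $[n^\eta,n^{2-\eta}]$, and $n^{-\eta/3}$ exceeds this rate. For $m<n^\eta$, Step 2 gives the larger lower bound $c(n^\eta L)^{-\beta}$. $\square$

**Proof of Theorem 3 (Minimax Rate and Adaptation).**

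*Step 1: the lower bound.* Let $k=\lceil n^{1/(2\beta+1+s)}\rceil$. Take $C\equiv1$, and let $Z$ be uniform on $S\asymp k^s$ points that are $1/k$-separated in the maximum norm. Under (Z1) or (Z2), use a grid in $[1/4,3/4]^s\times\{1/2\}^{d-s}$. Under (Z3), use $\{1/4+\mathcal E(\lambda,i)/2\}^d$, where $\lambda=2^{-d/s}$ and $i$ is largest with $\lambda^i\ge2/k$.

Let $\varphi\ge0$ be smooth and supported in $(0,1)\times(-1/2,1/2)^d$, with $\varphi(\cdot,0)\not\equiv0$. For binary arrays $\omega$, put
$$h_\omega(t,y)=1+ck^{-\beta}\sum_{l=0}^{k-1}\sum_z\omega_{lz}\,\varphi\{kt-l,k(y-z)\}.$$
These hazards satisfy (H) for small $c$. By Lemma 1, $d_H^2(h_\omega,h_{\omega'})$ has order $c^2k^{-2\beta}/(Sk)$ times the Hamming distance between $\omega$ and $\omega'$. For neighboring arrays it is $O(c^2/n)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a minimax risk of order at least $k^{-2\beta}$.

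*Step 2: a good stratified candidate.* Fix a power of two $m\ge\beta$, and take a power of two $J\asymp n^{1/(2\beta+1+s)}$. Only $O(J^{1+s})$ cubes meet $[0,1]\times\mathcal Z$, so $D(\Theta_{m,J},\mathcal Z)\lesssim J^{1+s}$.

On each cube, the Taylor polynomial of $h_0$ of total degree $\lceil\beta\rceil-1$ has error $O(J^{-\beta})$. After rescaling, its Bernstein coefficients differ from a value of $h_0$ by $O(1/J)$, so they lie in $[0,B_{n_1}]$. Proposition 1 bounds the risk of this candidate by a constant times
$$J^{-2\beta}+J^{1+s}/n\asymp n^{-2\beta/(2\beta+1+s)}.$$
Among the candidates with $J=1$, Theorem 2 supplies one with the rate (2).

*Step 3: selection.* Condition on the first $n_1$ observations, and put $n_2=n-n_1$. Let $h_*$ be a candidate closest to $h_0$, and put $\delta=d_H(h_*,h_0)$. For a candidate $h$, let
$$\psi=\frac{f_h-f_{h_*}}{f_h+f_{h_*}},\qquad \gamma_h=\int\frac{(f_h-f_{h_*})^2}{f_h+f_{h_*}}\,d\mu\ \ge\ d_H^2(h,h_*).$$
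We have $\int\psi f_{h_*}d\mu=-\gamma_h/2$ and $\int\psi^2f_{h_*}d\mu\le\gamma_h$. The Cauchy–Schwarz inequality then gives
$$E\psi\le-\gamma_h/2+\delta^2+2\delta\sqrt{\gamma_h}\le-\gamma_h/4+5\delta^2,\qquad E\psi^2\le2\gamma_h+2\delta^2 .$$
Consequently $Ee^{\psi/16}\le\exp\{(6\delta^2-\gamma_h/8)/16\}$.

There are $O(L^2)$ candidates. Thus $\Xi=\max_h\{\mathcal T(h_*,h)+n_2\gamma_h/8\}$ satisfies $E\Xi\le6n_2\delta^2+O(\log L)$. By antisymmetry and the definition of $\tilde h$,
$$-\mathcal T(h_*,\tilde h)=\mathcal T(\tilde h,h_*)\le\max_h\mathcal T(h_*,h)\le\Xi .$$
Hence $n_2\gamma_{\tilde h}/8\le2\Xi$, and the conditional risk is $O(\delta^2+n^{-1}\log L)$. Take expectations and apply Step 2. The same argument applies to $\tilde h^{(1)}$. $\square$

## References

Audibert, J.-Y., Catoni, O., 2011. Robust linear least squares regression. Ann. Statist. 39, 2766–2794.

Baraud, Y., 2011. Estimator selection with respect to Hellinger-type risks. Probab. Theory Related Fields 151, 353–401.

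Baraud, Y., Birgé, L., 2018. Rho-estimators revisited: general theory and applications. Ann. Statist. 46, 3767–3804.

Bickel, P.J., Li, B., 2007. Local polynomial regression on unknown manifolds. IMS Lecture Notes Monogr. Ser. 54, 177–186.

Comte, F., Gaïffas, S., Guilloux, A., 2011. Adaptive estimation of the conditional intensity of marker-dependent counting processes. Ann. Inst. Henri Poincaré Probab. Stat. 47, 1171–1196.

Fradelizi, M., 2009. Concentration inequalities for s-concave measures of dilations of Borel sets and applications. Electron. J. Probab. 14, 2068–2090.

Guédon, O., 1999. Kahane–Khinchine type inequalities for negative exponent. Mathematika 46, 165–173.

Hamm, T., Steinwart, I., 2021. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. Ann. Statist. 49, 3153–3180.

Jacod, J., Shiryaev, A.N., 2003. Limit Theorems for Stochastic Processes, 2nd ed. Springer.

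Kpotufe, S., 2011. k-NN regression adapts to local intrinsic dimension. Adv. Neural Inf. Process. Syst. 24.

Kruijer, W., van der Vaart, A., 2008. Posterior convergence rates for Dirichlet mixtures of beta densities. J. Statist. Plann. Inference 138, 1981–1992.

Lorentz, G.G., 1963. The degree of approximation by polynomials with positive coefficients. Math. Ann. 151, 239–251.

Lovász, L., Simonovits, M., 1993. Random walks in a convex body and an improved volume algorithm. Random Structures Algorithms 4, 359–412.

Mourtada, J., Vaškevičius, T., Zhivotovskiy, N., 2022. Distribution-free robust linear regression. Math. Stat. Learn. 4, 253–292.

Nakada, R., Imaizumi, M., 2020. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. J. Mach. Learn. Res. 21.

Osman, M., Ghosh, S.K., 2012. Nonparametric regression models for right-censored data using Bernstein polynomials. Comput. Statist. Data Anal. 56, 559–573.

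Suresh, A.T., 2021. Robust hypothesis testing and distribution estimation in Hellinger distance. Proc. AISTATS.

Tang, T., Wu, N., Cheng, X., Dunson, D., 2024. Adaptive Bayesian regression on data with low intrinsic dimensionality. arXiv:2407.09286.

Timan, A.F., 1963. Theory of Approximation of Functions of a Real Variable. Pergamon.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

Vinayak, R.K., Kong, W., Valiant, G., Kakade, S., 2019. Maximum likelihood estimation for learning populations of parameters. Proc. ICML.

Wang, T., Guan, Z., 2019. Bernstein polynomial model for nonparametric multivariate density. arXiv:1901.07515.

Wang, X., Li, Z., 2026. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Wu, R., Qiao, J., Wu, M., Yu, W., Zheng, M., Liu, T., Zhang, T., Wang, W., 2023. Neural frailty machine: beyond proportional hazard assumption in neural survival regressions. arXiv:2303.10358.

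Zhou, Q., Hu, T., Sun, J., 2017. A sieve semiparametric maximum likelihood approach for regression analysis of bivariate interval-censored failure time data. J. Amer. Statist. Assoc. 112, 664–672.
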